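# Dropout Approximates Its Latent Variable Model within a Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2017) justify dropout by showing that its objective is an upper bound on the negative log-likelihood of a latent variable model, and they add a regularizer that ties this model to the network used at test time. We determine how much likelihood training with such a bound can lose. The bound can be arbitrarily loose, yet in the wide-network limit its minimizer has at most twice the optimal loss. The factor two is tight, and extra dropout masks reduce it only slowly: with $d$ inputs, dropout rate $1/2$ and $m$ masks per example, the worst-case ratio is $2-(\log_2 m)/d+O((\log d)/d)$. No convex consistency penalty does better. With many classes, the same barrier holds for every architecture and every nonnegative loss that gives an upper bound of this kind. Finally, we show that expectation-linearity offers a way past the barrier. A signed loss with three masks gives an upper bound that is exact on all expectation-linear networks, and no loss with two masks does.

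## 1 Introduction

Dropout (Srivastava et al., 2014) trains a neural network while deleting random subsets of its units. The trained parameters define two predictors: the average over all deletion masks, and the single weight-scaled network that is used in practice.

Ma et al. (2017) treat the average as a latent variable model (LVM). Their Theorem 1 shows that the dropout objective bounds the LVM loss from above, and their *expectation-linear* regularizer penalizes disagreement between the two predictors. Both ideas have been developed further. Noh et al. (2017) tighten the bound with several masks per example, following Burda et al. (2016). Fraternal dropout (Żołna et al., 2018) and R-Drop (Liang et al., 2021) penalize disagreement between two masks.

The slack of such bounds at a *given* parameter has been estimated through moments, dispersion or ranges of the likelihood (Maddison et al., 2017; Melis et al., 2018; Huang & Courville, 2019; Struski et al., 2022). These quantities can be arbitrarily large. For Bayesian ensembles, where the mixing distribution is what is trained, Masegosa (2020) and Morningstar et al. (2022) show that minimizing the one-sample bound can give poor predictions. To our knowledge, no approximation ratio was known for dropout, and no lower bound covered the proposed improvements.

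In this work, we compare the *minimizers* of these objectives with the LVM optimum, and make three contributions.

- We prove that dropout is a 2-approximation, with a version for finite networks. The worst-case ratio of the regularized method of Ma et al. is of order $1+\lambda$, where $\lambda$ is its regularization constant (§3).
- We prove matching lower bounds, which give the dependence on the number of masks and hold for whole families of objectives (§4).
- We construct a bound that is exact on expectation-linear networks, using the smallest possible number of masks (§5).

Our upper bound combines two classical ideas: the optimality condition for log-optimal portfolios (Bell & Cover, 1980), and the Cauchy–Schwarz comparison between posterior sampling and the Bayes rule (Cover & Hart, 1967; Barnum & Knill, 2002). That comparison concerns the overall probability of success, whereas the LVM loss takes a logarithm separately on each example.

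## 2 Dropout Networks and Their Objectives

This section fixes the notation and defines the objectives that we compare.

### 2.1 Networks and Notations

Let $(X,Y)$ have a finitely supported distribution on $\mathbb R^d\times\{1,\dots,k\}$, for instance the empirical distribution of a training sample. Logarithms are natural. The mask $S$ is independent of $(X,Y)$. It consists of an input mask $\Gamma$, which keeps each coordinate independently with probability $p\in(0,1)$, and independent Bernoulli masks on the hidden layers. We call $x\odot\Gamma$ a *view* of $x$.

A network with a softmax output has a stochastic output and a weight-scaled output,
$$f(x,s)=\mathbf h^{(L)}(x,s;\theta),\qquad v(x)=\mathbf h^{(L)}(x,\mathrm E[S];\theta).$$
Capital letters denote averages over masks, so $F(x)=\mathrm E_S f(x,S)$, and likewise $G$ for a second model $g$. The *LVM loss* and the *inference gap* are
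$$\mathcal L(f)=\mathrm E[-\log F_Y(X)],\qquad V(f,v)=\mathrm E\|F(X)-v(X)\|_2^2 .$$
The network is *expectation-linear* if $V=0$. Ma et al. aim to minimize $\mathcal L+\lambda V$ (their Eq. (15), with both terms averaged over the sample).

### 2.2 Training Objectives

With independent masks $S_1,\dots,S_m$, the multi-sample objective is
$$J_m(f)=\mathrm E\Big[-\log\frac1m\sum_{j=1}^m f_Y(X,S_j)\Big].$$
Standard dropout minimizes $J_1$. The method that Ma et al. implement (their Eq. (17)) minimizes
$$J^{\rm EL}_\lambda(f,v)=J_1(f)+\lambda\,\mathrm E\|f(X,S)-v(X)\|_2^2 .$$
To ask how far these objectives can be improved, we keep only the property that justifies them.

**Definition 1 (Surrogate).** An *$m$-mask surrogate* is a loss $\Phi(y;v;u_1,\dots,u_m)\in(-\infty,\infty]$ of a label and $m+1$ probability vectors, finite when the vectors are positive, with the following properties.

- (a) $\mathrm E\,\Phi(y;v;U_1,\dots,U_m)\ge-\log \mathrm E[U_{1,y}]$ for all $y$, $v$ and all finitely supported i.i.d. $U_1,\dots,U_m$.
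- (b) $\Phi(y;u;u,\dots,u)=-\log u_y$.

Its objective is $J_\Phi=\mathrm E\,\Phi(Y;v(X);f(X,S_1),\dots,f(X,S_m))$.

Property (a) gives $J_\Phi\ge\mathcal L$, as in Theorem 1 of Ma et al. Property (b) says that the loss is the usual one when dropout has no effect.

**Definition 2 (Penalized loss).** A *penalized loss* is a surrogate with $\Phi\ge-\log(\frac1m\sum_j u_{j,y})$ pointwise. It is *convex* if it is convex in each $u_j$ separately.

The objectives $J_m$, $J^{\rm EL}_\lambda$ and R-Drop (with its two cross-entropies averaged) come from convex penalized losses. Every penalized loss is nonnegative. Applying (a) to a point mass shows that every one-mask surrogate is a penalized loss.

### 2.3 The Wide Limit

Let $\mathcal U$ be the class of all pairs $(f,v)$ in which $f$ is any probability-vector-valued function of the view and $v$ is any such function of $x$. Put $\mathcal L^*=\min_{\mathcal U}\mathcal L$.

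Averaging a network over its hidden masks gives a member of $\mathcal U$ with the same $\mathcal L$ and $V$. By Jensen's inequality, $J_m$ and $J_\lambda^{\rm EL}$ do not increase. The converse is a simple case of the replication argument of Foong et al. (2020) and Manita et al. (2022) (details in Appendix A).

**Lemma 1.** *Let $(f,v)\in\mathcal U$ have positive entries. For any positive hidden keep probability, there are one-hidden-layer ReLU dropout networks whose logits converge to $\log f$ in mean square. If no scaled input $px$ is a view of an input, their weight-scaled output can be taken equal to $v$.*

Hence $\mathcal L^*$ is the infimum of the LVM loss over all dropout networks. Moreover, if networks drive $J_m$ to its infimum, every limit point of their hidden-mask averages minimizes $J_m$ over the compact class $\mathcal U$. The same holds for $J_\lambda^{\rm EL}$ under the last condition of the lemma, which is satisfied by nonzero inputs with entries in $\{0,\pm1\}$.

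## 3 Dropout as a 2-Approximation

The difference $J_1-\mathcal L$ is unbounded, because a single mask can give the correct label a tiny probability. In this section we show that minimizing $J_1$ nevertheless controls $\mathcal L$.

### 3.1 Minimizers over a Convex Class

**Theorem 2.** *Let $\mathcal F$ be a convex set of stochastic outputs that contains the uniform predictor, and let $f$ minimize $J_m$ over $\mathcal F$. For every $g\in\mathcal F$,*
$$\mathcal L(f)\le\mathcal L(g)+\mathrm E\log\Big(1+\frac{1-G_Y(X)}{m\,G_Y(X)}\Big)\le2\mathcal L(g),\tag{1}$$
$$\mathcal L(f)\le\mathcal L(g)+\log\kappa,\tag{2}$$
*where $\kappa$ is the positive root of $m\kappa^2=(m-1)\kappa+k$. If every mask has probability at least $1/M$, where $M>1$, then also*
$$\mathcal L(f)\le\Big(1+\frac{\log(1+(M-1)/m)}{\log M}\Big)\mathcal L(g).\tag{3}$$

Theorem 2 (proof in Appendix B.1) applies to $\mathcal U$, and also to mixtures of networks of a fixed architecture. It needs no bound on weights, variances or small probabilities. We have $\kappa\le1+\min\{\sqrt{k/m},\,k/m\}$, and $\kappa=\sqrt k$ when $m=1$. In the wide limit, standard dropout therefore satisfies
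$$\mathcal L(f)\le\min\{2\mathcal L^*,\ \mathcal L^*+\tfrac12\log k\}.$$

### 3.2 Finite Networks

A fixed architecture is not a convex class, and some richness is necessary: for logistic regression the ratio is unbounded (Appendix B.4). It is enough, however, that the network nearly attains the smallest possible dropout loss, which is the conditional entropy $H(Y\mid X\odot\Gamma)$.

**Theorem 3.** *Every dropout network, of any architecture, with $J_1(f)\le H(Y\mid X\odot\Gamma)+\varepsilon$ satisfies*
$$\mathcal L(f)\le2\mathcal L^*+3\sqrt{2k\varepsilon}+k\varepsilon .$$

The error term in Theorem 3 (proof in Appendix B.2) is independent of the dimension, the sample size and the dropout rates.

### 3.3 The Effect of Expectation-Linear Regularization

**Theorem 4.** *Let $\lambda>0$ and let $(f,v)$ minimize $J^{\rm EL}_\lambda$ over $\mathcal U$. Then $V(f,v)=0$ and*
$$\mathcal L(f)\le2\mathcal L^*+\log(1+\lambda\mathcal L^*)\le(2+\lambda)\mathcal L^* .$$
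*For every $p$ and $\lambda$, some two-class distribution with $\mathcal L^*>0$ has $\mathcal L(f)\ge(1-p)\lambda\mathcal L^*/7$.*

Since $V=0$, Theorem 4 (proof in Appendix B.3) also bounds the loss of the weight-scaled network. Theorems 5 and 6 of Ma et al. concern an idealized constrained estimator and depend on weight norms, while this bound concerns the objective they implement. The growth in $\lambda$ arises because the one-mask penalty equals $V$ plus the variance of the output.

## 4 The Factor Two Cannot Be Improved

We now give two constructions. The first determines the ratio with two classes. The second uses many classes and covers a larger family of objectives.

### 4.1 Two Classes

Let $d\ge2$ and $q=p^d$. Let $X$ be the all-ones vector $\mathbf 1$ with probability $q$. Otherwise let $X$ be $\mathbf 1$ with one uniformly chosen coordinate set to zero. The label is in $\{0,1\}$, with
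$$\Pr(Y=1\mid X=x)=\Pr(x\odot\Gamma=\mathbf 1).\tag{4}$$
The true conditional distribution is thus the dropout average of one AND gate.

**Theorem 5.** *Let $m\le1/(2q)$ and $\ell=1+2\log(1/q)$. On the distribution (4), for every convex penalized loss $\Phi$ with $m$ masks, every minimizer of $J_\Phi$ over $\mathcal U$ satisfies*
$$\frac{\mathcal L(f)}{\mathcal L^*}\ge\frac{2\log(1/q)-\log\big((4m+2d)\ell\big)}{\log(1/q)+1}.$$

The mechanism behind Theorem 5 (proof in Appendix C.1) is that dropout gets applied twice. The LVM optimum outputs $1$ on the intact view, and averaging over masks turns this into the correct probability $q$. Standard dropout learns to output $q$ on that view, and averaging turns this into roughly $q^2$.

**Corollary 6.** *Fix $p\le1/2$ and let $1\le m\le p^{-d}/2$. Over all $k$ and all distributions with $d$ inputs and $\mathcal L^*>0$, the worst-case ratio $\mathcal L(f)/\mathcal L^*$ of a minimizer of $J_m$ over $\mathcal U$ is*
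$$2-\frac{\log m}{d\log(1/p)}+O\Big(\frac{\log d}{d}\Big).$$

The upper bound is (3) with $M=p^{-d}$, and the lower bound is Theorem 5. At $p=1/2$, a ratio of $2-c$ requires $2^{cd-O(\log d)}$ of the $2^d$ masks, whichever convex penalty is added.

### 4.2 Many Classes

The next result assumes neither convexity nor exact minimization.

**Theorem 7.** *Fix $p$ and $m$. For infinitely many $k$ there is a $k$-class distribution with*
$$\mathcal L^*\le\tfrac12\log(mk\log k)+1$$
*on which the following hold for every $m$-mask surrogate $\Phi$ and every dropout network.*

1. *If $\Phi\ge0$ and $J_\Phi\le\log k$, then $\mathcal L(f)\ge\log k-3$.*
2. *If $J_\Phi\le\log k-1$, then the variance of $\Phi$ over examples and masks is at least $\frac18\sqrt{k/m}$.*

A network with all parameters zero has $J_\Phi=\log k$. So under a nonnegative surrogate, any network that scores at least as well as the zero network has an LVM loss at most three nats better than uniform guessing. The LVM optimum has asymptotically half that loss. In particular, Theorem 7 (proof in Appendix C.2) covers *every* surrogate with the budget of Ma et al., which is one mask and one weight-scaled pass.

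The same construction shows that (2) is tight (proof in Appendix C.3).

**Theorem 8.** *For $1\le m\le k$, the worst-case value of $\mathcal L(f)-\mathcal L^*$ for a minimizer of $J_m$ over $\mathcal U$ is $\frac12\log(k/m)+O(1)$, where the constant depends only on $p$.*

## 5 An Exact Surrogate for Expectation-Linear Networks

Theorem 7 leaves open the use of losses that take negative values. In an expectation-linear network, $v$ equals the intractable average $F$, so we can hope for a bound with no slack on such networks.

**Definition 3 (Exact surrogate).** A surrogate is *exact* if equality holds in (a) whenever the $U_j$ are positive and $v=\mathrm E[U_1]$.

For $\lambda\ge0$, define
$$\Phi^\circ=-\log v_y+\frac{v_y-u_{1,y}}{v_y}+\frac{(v_y-u_{1,y})(v_y-u_{2,y})}{v_y\,u_{3,y}}+\lambda\langle u_1-v,\,u_2-v\rangle,\tag{5}$$
with value $+\infty$ if $v_yu_{3,y}=0$.

**Theorem 9.** *The loss $\Phi^\circ$ is an exact three-mask surrogate. Every network satisfies*
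$$J_{\Phi^\circ}\ge\mathcal L+\lambda V,$$
*with equality if it is expectation-linear, and $\inf_{\mathcal U}J_{\Phi^\circ}=\mathcal L^*$. For $k\ge2$, no exact surrogate uses fewer than three masks, and no exact surrogate is bounded below.*

By Theorem 9 (proof in Appendix D), any model within $\varepsilon$ of this infimum has $\mathcal L+\lambda V\le\mathcal L^*+\varepsilon$. The approximation ratio thus falls from two to one. The price is variance, which by Theorem 7 no surrogate can avoid in the worst case.

The products in (5) use the double-sampling device of Baird (1995). Expansions around a reference value appear in the evidence bounds of Bamler et al. (2017). Unbiased estimators of a log-likelihood are known when the number of samples is random and unbounded (Luo et al., 2020).

## 6 Conclusions

In the wide limit, dropout approximates maximum likelihood in its latent variable model within a factor of two. No nonnegative surrogate with a fixed number of masks improves this factor. A signed surrogate built on expectation-linearity removes it, and three masks are necessary and sufficient for exactness.

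These results concern the loss on the distribution being optimized. They make no claim about generalization or about the practical performance of (5), and the lower bounds of §4 use dropout on the inputs. We leave open whether a signed two-mask surrogate, which cannot be exact, can have a ratio below two.

# Appendix

## A The Wide Limit

**Proof of Lemma 1.** There are finitely many views, so a one-hidden-layer ReLU network can interpolate $\log f$ on them. Under the last condition of the lemma, it can also take the value $\log v(x)$ at each $px$.

Let $p'$ be the hidden keep probability. Replace each hidden unit by $n$ copies and divide the outgoing weights by $np'$. The weight-scaled pass computes the original network at $px$. Given the view, the stochastic logits have mean $\log f$ and variance $O(1/n)$. ∎

Softmax and the integrand of $J_m$ are Lipschitz in the logits, so $\mathcal L$, $J_m$ and $J_\lambda^{\rm EL}$ converge along these networks. Members of $\mathcal U$ with zero entries are handled by first mixing in a vanishing amount of the uniform predictor.

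## B Upper Bounds

When an example $(x,y)$ is fixed, we write $f,g,F,G$ for the $y$-th coordinates, except inside norms and inner products. Let $f_j=f_y(x,S_j)$ and $g_j=g_y(x,S_j)$, and put
$$R_g=\mathrm E_{S_1,\dots,S_m}\frac{g_1+\dots+g_m}{f_1+\dots+f_m}.$$

**Lemma 10.** *Suppose that $f>0$ for every mask and that $G>0$. Put $a=\max_s g/G$. Then*
$$\frac GF\le R_g\Big(1+\frac{a-1}m\Big).$$

*Proof.* Symmetry, Jensen's inequality in $S_2,\dots,S_m$, and Cauchy–Schwarz give, in turn,
$$R_g=m\,\mathrm E\frac{g_1}{f_1+\dots+f_m}\ge m\,\mathrm E_S\frac{g}{f+(m-1)F}\ge\frac{mG^2}{\mathrm E_S[gf]+(m-1)FG}.$$
The lemma follows from $\mathrm E_S[gf]\le aGF$. ∎

### B.1 Proof of Theorem 2

We have $J_m(f)\le\log k$. Since all $m$ masks can coincide, $f>0$ on every example and mask. For $g\in\mathcal F$, the derivative of $J_m((1-t)f+tg)$ at $t=0$ is $1-\mathrm E R_g$. Hence
$$\mathrm E R_g\le1,\qquad \mathrm E\log R_g\le0.\tag{6}$$

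We may assume that $\mathcal L(g)<\infty$, so that $G>0$. Taking logarithms in Lemma 10 and averaging over examples gives
$$\mathcal L(f)-\mathcal L(g)\le\mathrm E\,\psi(\log a),\qquad\psi(t)=\log\frac{m-1+e^t}{m}.$$
The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(t)\le t$ for $t\ge0$. Since $1\le a\le1/G$, this proves (1).

If every mask has probability at least $1/M$, then also $a\le M$. Convexity gives
$$\psi(\log a)\le\frac{\psi(\log M)}{\log M}\log a\le\frac{\psi(\log M)}{\log M}\log\frac1G,$$
which proves (3).

For (2), put $\rho=G/F$ and let $R_0$ be the value of $R_g$ for the uniform predictor. Jensen's inequality gives $R_0\ge1/(kF)$, so $a\le1/G\le kR_0/\rho$. Lemma 10 then yields
$$m\rho^2\le R_g\big((m-1)\rho+kR_0\big).$$
Take square roots, average over examples, and apply Cauchy–Schwarz and (6). This gives
$$m(\mathrm E\rho)^2\le(m-1)\mathrm E\rho+k.$$
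Thus $\mathrm E\rho\le\kappa$, and $\mathcal L(f)-\mathcal L(g)=\mathrm E\log\rho\le\log\kappa$. ∎

### B.2 Proof of Theorem 3

We may assume that $\varepsilon>0$. Let $\pi$ be the posterior probability of the realized label given the view. The hidden masks are independent of the view and the label. Conditioning on the view and the hidden masks therefore shows that
$$\mathrm E[f/\pi]\le1,\qquad\mathrm E[g/\pi]\le1\quad\text{for all }g\in\mathcal U.$$
The hypothesis says that $\mathrm E\log(\pi/f)\le\varepsilon$.

Let $g^*$ minimize $\mathcal L$ over $\mathcal U$. Differentiating toward the uniform predictor gives $\mathrm E[1/G^*]\le k$. For $\tau>0$, set
$$g=\frac{g^*+\tau/k}{1+\tau},\qquad w=\frac gG .$$
Then
$$\mathcal L(g)\le\mathcal L^*+\tau,\qquad \mathrm E_Sw=1,\qquad w\le k(1+1/\tau),\qquad\mathrm Ew^2\le\mathrm E[1/G]\le k,$$
where the last step uses the convexity of $t\mapsto1/t$.

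On each example, two applications of Jensen's inequality with weights $w$ give
$$-\log F\le\mathrm E_S\Big[w\log\frac wf\Big]\le\log\mathrm E_S\frac{w^2}\pi+\mathrm E_S\Big[w\log\frac\pi f\Big].$$
Since $w^2\le g/G^2$, the first term has mean at most $2\mathcal L(g)+\log\mathrm E[g/\pi]\le2\mathcal L^*+2\tau$.

For the second term, put $r=\log(\pi/f)$ and $\xi=r-1+e^{-r}\ge0$, so that $\mathrm E\xi\le\varepsilon$. For $r\ge0$ we have $\xi\ge(1-e^{-r})^2/2$. Hence $r\le\xi+\sqrt{2\xi}$ for every real $r$, and Cauchy–Schwarz gives
$$\mathrm E[wr]\le k(1+1/\tau)\varepsilon+\sqrt{2k\varepsilon}.$$
Adding the two estimates with $\tau=\sqrt{k\varepsilon/2}$ proves the theorem. ∎

### B.3 Proof of Theorem 4

We have $J_\lambda^{\rm EL}=J_1+\lambda\mathrm E\|f-F\|^2+\lambda V$. A minimizer therefore has $v=F$, and $f$ minimizes the sum of the first two terms.

Let $g$ minimize $\mathcal L$. Differentiating toward $g$, and using $2\langle a,b-a\rangle\le\|b\|^2/2$, gives
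$$\mathrm E[g/f]-1\le2\lambda\,\mathrm E\big\langle f-F,\,(g-G)-(f-F)\big\rangle\le\frac\lambda2\,\mathrm E\|g-G\|^2 .$$
On each example, $\mathrm E_S\|g-G\|^2\le1-G_y^2\le2\log(1/G_y)$. So $\mathrm E[g/f]\le1+\lambda\mathcal L^*$. Lemma 10 with $m=1$ gives $G^2/F\le\mathrm E_S[g/f]$. Taking logarithms and averaging proves the upper bound.

For the lower bound we may assume that $\lambda\ge2/(1-p)$, since otherwise it follows from $\mathcal L(f)\ge\mathcal L^*$. Choose the largest $d\ge1$ with $\alpha=(1-p)^d\ge2/\lambda$. Let $Y=\pm1$ be uniform and let $X=Y\mathbf 1$. Every nonzero view reveals $Y$, so
$$0<\mathcal L^*\le-\log(1-\alpha/2)\le\alpha<\frac2{(1-p)\lambda}.$$

The objective is strictly convex in $f$, so the minimizer is unique. By sign symmetry it outputs $1/2$ on the zero view. By Jensen's inequality it gives the correct label the same probability $1/2+t$ on all nonzero views. Its objective is
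$$\alpha\log2+(1-\alpha)\big[-\log(\tfrac12+t)+2\lambda\alpha t^2\big].$$
The bracket is convex and has derivative $\lambda\alpha-4/3>0$ at $t=1/4$. Thus $t<1/4$, and $\mathcal L(f)\ge\log(4/3)>2/7$. ∎

### B.4 Logistic Regression

Let $Y=\pm1$ be uniform and let $X=YW$, with $W$ independent of $Y$. With probability $1-\eta$, let $W=\mathbf 1$. Otherwise let $W=-(d(1-\eta)/\eta)\,e_j$ for a uniformly random coordinate $j$.

Then $\mathrm EW=0$, so the dropout logistic objective has zero gradient at zero weights and bias. It is strictly convex, so this is its only minimizer, and there $\mathcal L=\log2$. The weights $t\mathbf 1$ with $t\to\infty$ have limiting LVM loss at most $(1-p)^d+\eta\log(2/(1-p))$, which can be made arbitrarily small.

## C Lower Bounds

### C.1 Proof of Theorem 5

Write $f(z)$ and $F(x)$ for the probabilities of label $1$, and let $h$ be the binary entropy. We use $h(t)\le t(1+\log(1/t))$ and $q\le1/2$. The AND gate realizes (4), so
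$$\mathcal L^*=q\,h(q)\le q^2\big(\log(1/q)+1\big).\tag{7}$$
Since $\Pr(Y=1)=q^2$, property (b) shows that the constant model $q^2$ has objective $h(q^2)$. A minimizer therefore has $J_\Phi\le q^2\ell$. Also, $\Phi\ge0$ always, and on label $0$ with views $z_1,\dots,z_m$,
$$\Phi\ge\frac1m\sum_jf(z_j).\tag{8}$$

*Views other than $\mathbf 1$.* Let $x^{(i)}$ be the input with a zero in position $i$. It has label $0$ and probability at least $1/(2d)$. So (8) gives $\sum_iF(x^{(i)})\le2dq^2\ell$. A view with $z_i=0$ is at least as likely under $x^{(i)}$ as under $\mathbf 1$. Hence
$$\sum_{z\ne\mathbf 1}\Pr(z\mid X=\mathbf 1)f(z)\le2dq^2\ell.\tag{9}$$

*The view $\mathbf 1$.* Condition on $X=\mathbf 1$. Some view among the $m$ equals $\mathbf 1$ with probability $Q\in(0,1/2]$. Let $B$ be the conditional mean of $\Phi$ on this event, and let $A$ be its conditional mean on the complement. Then $q(1-Q)A\le q^2\ell$, so $A\le2q\ell$.

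Now replace $f(\mathbf 1)$ by $\mathrm E[f(\Gamma)\mid\Gamma\ne\mathbf 1]$, leaving $v$ and all other values unchanged. This affects only the input $\mathbf 1$. Condition on which of the $m$ views equal $\mathbf 1$. The others are independent with the law of $\Gamma$ given $\Gamma\ne\mathbf 1$. Jensen's inequality in each replaced argument shows that the new conditional mean of $\Phi$ is at most $A$.

Minimality therefore gives $(1-Q)A+QB\le A$, that is, $B\le A$. By (8), $B\ge(1-q)f(\mathbf 1)/m$. Thus $f(\mathbf 1)\le4mq\ell$.

Together with (9), this gives $F(\mathbf 1)\le(4m+2d)\ell q^2$. Finally, $\mathcal L(f)\ge q^2\log(1/F(\mathbf 1))$, and comparison with (7) proves the theorem. ∎

### C.2 Proof of Theorem 7

Take integers $b\ge1$ and $K\ge2$, and set $q=p^b$ and $N=\lceil1/q\rceil$. Then $1\le Nq\le2$.

Let $X$ be an $N\times b$ array of independent uniform entries in $\{1,\dots,K\}$, and let $a_i$ be the sum of row $i$ modulo $K$. Each row is thus an additive secret sharing of $a_i$. The label is $Y=(I,a_I)$, where $I$ is an independent uniform row. This uses $NK$ labels.

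Let $T$ be the set of rows that the mask keeps entirely. Each row belongs to $T$ independently with probability $q$. For a network, or a member of $\mathcal U$, define
$$t=\mathrm E\sum_{i\in T}\sum_af_{(i,a)}(X,S),\qquad F^\circ=\mathrm E\big[f_Y(X,S)\,\big|\,X,Y,\ I\notin T\big].$$

**Lemma 11.** *For any number of classes $k\ge NK$,*
$$\mathcal L^*\le\log N+\tfrac12,\qquad\mathrm EF^\circ\le\frac{1-t}{NK(1-q)},\qquad\mathcal L(f)\ge\log(NK)-\log(1+Kt).$$

*Proof.* All entries of $X$ are nonzero, so the view reveals $T$ and the values $a_i$ for $i\in T$. Consider a predictor that is uniform on $\{(i,a_i):i\in T\}$ whenever $T\ne\emptyset$. By symmetry, its average gives every example probability at least $\Pr(T\ne\emptyset)/N\ge(1-1/e)/N$. This proves the first claim.

Fix a mask with $i\notin T$. Some entry of row $i$ is deleted, so $a_i$ is uniform and independent of the view. Hence
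$$\mathrm E\big[f_Y1_{I\notin T}\big]=\frac1{NK}\,\mathrm E\sum_{i\notin T}\sum_af_{(i,a)}\le\frac{1-t}{NK}.$$
Since $\Pr(I\notin T\mid X,Y)=1-q$, this proves the second claim.

Also $\mathrm E[f_Y1_{I\in T}]\le t/N$. So $\mathrm EF_Y\le(1+Kt)/(NK)$, and Jensen's inequality proves the third claim. ∎

Now take $K=\lfloor N/(m\log N)\rfloor$ and $k=NK$, with $b$ large enough that $N\ge8$ and $K\ge12$. Then
$$mq\le\tfrac12,\qquad \log k\le2\log N,\qquad mk\le N^2\le2mk\log k.$$
The last inequality and Lemma 11 give the stated bound on $\mathcal L^*$.

Let $\mathcal E$ be the event that none of the $m$ masks keeps row $I$ entirely. Given $(X,Y)$, it has probability $(1-q)^m\ge1-mq$. Given $(X,Y)$ and $\mathcal E$, the stochastic outputs are still i.i.d. and $v(X)$ is fixed. We can therefore apply property (a) to this conditional law:
$$\mathrm E[\Phi\mid\mathcal E]\ge\mathrm E[-\log F^\circ]\ge-\log\mathrm EF^\circ\ge\log k-2q+t.\tag{10}$$

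*Part 1.* Suppose that $\Phi\ge0$ and $J_\Phi\le\log k$. Then
$$\mathrm E[\Phi\mid\mathcal E]\le\frac{\log k}{1-mq}\le(1+2mq)\log k.$$
By (10), $t\le2q(m\log k+1)$, so
$$Kt\le\frac{4(2m\log N+1)}{m\log N}\le10.$$
Lemma 11 gives $\mathcal L(f)\ge\log k-\log11\ge\log k-3$.

*Part 2.* We have $mq\log k+2q\le6m(\log N)/N\le6/K\le1/2$. By (10),
$$\mathrm E[\Phi1_{\mathcal E}]\ge(1-mq)(\log k-2q)\ge\log k-\tfrac12.$$
If $J_\Phi\le\log k-1$, it follows that $\mathrm E[\Phi1_{\mathcal E^c}]\le-1/2$. Since $J_\Phi\ge\mathcal L\ge0$, also $\mathrm E[(\Phi-J_\Phi)1_{\mathcal E^c}]\le-1/2$. Cauchy–Schwarz and $\Pr(\mathcal E^c)\le mq$ give
$$\mathrm{Var}(\Phi)\ge\frac1{4mq}\ge\frac N{8m}\ge\frac18\sqrt{k/m}.\qquad∎$$

### C.3 Proof of Theorem 8

The upper bound follows from (2), because $\kappa\le2\sqrt{k/m}$.

For the lower bound, we may assume that $k/m$ exceeds a constant depending on $p$. Use the construction of C.2 with $K=\lfloor\sqrt{k/m}\rfloor$ and the largest $b$ for which $N\le\sqrt{mk}$. Then $NK\le k$ and $q\le2/(p\sqrt{mk})$.

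Apply (6) with $g$ uniform on the $NK$ labels in use, and restrict the expectation to $\mathcal E$. Jensen's inequality and Lemma 11 give
$$1\ge\frac{(1-q)^m}{NK\,\mathrm EF^\circ}\ge\frac{(1-q)^{m+1}}{1-t}.$$
Thus $t\le(m+1)q$ and $Kt\le4/p$. By Lemma 11,
$$\mathcal L(f)-\mathcal L^*\ge\log K-\log(1+4/p)-\tfrac12.\qquad∎$$

## D Proof of Theorem 9

**Three masks suffice.** Property (b) is immediate. For (a), let $F=\mathrm EU_1$. We may assume that $v_y>0$ and that $U_{3,y}>0$ almost surely, since otherwise the expectation is infinite. Independence and $\mathrm E[1/U_{3,y}]\ge1/F_y$ give
$$\begin{aligned}\mathrm E\Phi^\circ-\lambda\|F-v\|^2&\ge-\log v_y+\frac{v_y-F_y}{v_y}+\frac{(v_y-F_y)^2}{v_yF_y}\\&=-\log v_y+\frac{v_y}{F_y}-1\ \ge\ -\log F_y .\end{aligned}$$
Both inequalities are equalities when $v=F$. Taking positive $f\in\mathcal U$ with $\mathcal L(f)\to\mathcal L^*$, and $v=F$, shows that the infimum is $\mathcal L^*$.

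For the remaining claims, fix $y$. Identify $t\in(0,1)$ with the vector that puts mass $t$ on $y$ and spreads the rest uniformly.

**Two masks do not suffice.** Suppose that $\Phi$ is exact and $m\le2$. Fix $v=1/2$ and $\eta\in(0,1/4)$. The laws of $U$ on $\{\eta,1/4,3/4\}$ form a triangle, with affine coordinates
$$w=\Pr(U=\eta),\qquad r=\tfrac12-\mathrm EU .$$
On this triangle, $P=\mathrm E\Phi$ is a polynomial of degree at most two. The line $r=0$ crosses the interior, and exactness gives $P=\log2$ there. Hence
$$P=\log2+r(c_0+c_1w+c_2r).$$

By (a), the function $P+\log(\frac12-r)$ is nonnegative, and it vanishes when $r=0$. So its derivative in $r$ vanishes at the interior points of that line. This gives $c_0+c_1w=2$ for an interval of values of $w$, and therefore
$$P=\log2+2r+c_2r^2 .$$
Evaluating at the point mass on $1/4$ shows that $c_2$ does not depend on $\eta$. Evaluating at the point mass on $\eta$, property (a) gives
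$$\log(1/\eta)\le\log2+1+|c_2|/4.$$
This fails for small $\eta$.

**No exact surrogate is bounded below.** Suppose that $\Phi$ is exact and $\Phi\ge-C$, with $C\ge0$. Let $U$ be uniform on $\{\eta,1/2\}$, and let $v=\mathrm EU\ge1/4$. With probability $2^{-m}$ all samples equal $\eta$. In that case $\Phi\ge\log(1/\eta)$, by (a) applied to a point mass. Exactness then gives
$$\log4\ge2^{-m}\log(1/\eta)-C,$$
which also fails for small $\eta$. ∎
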